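\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\tsup}{\hat{\theta}_\mathrm{sup}}
\newcommand{\tsemi}{\hat{\theta}_\mathrm{semi}}
\newcommand{\topt}{\hat{\theta}_\mathrm{opt}}

\title{A Direct Proof of Strict Improvement\\ for Contrastive Pessimistic LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Loog proved that the maximum contrastive pessimistic likelihood version of linear discriminant analysis (LDA) almost surely has a strictly larger log-likelihood on the full training set than supervised LDA. His proof, like its later variants, relies on strict concavity, a minimax theorem, and the structure of a saddle point. We give a proof that needs none of these. Multiplying the supervised density by $e^{t^Tx}$ and renormalizing gives another LDA model, whose gain in log-likelihood is the same for every labeling of the unlabeled data. This gain vanishes at $t=0$, and its gradient there is nonzero whenever the labeled and the unlabeled sample means differ. The theorem follows at once. The same computation yields the companion result in expectation, an explicit lower bound on the improvement, and an extension to exponential families.
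\end{abstract}

\section{Introduction}

Unlabeled data can harm a classifier that is fitted by maximum likelihood (ML), especially when the model is misspecified \cite{cozman}. Maximum contrastive pessimistic likelihood (MCPL) estimation, introduced by Loog \cite{loog}, guards against this by maximizing the gain in log-likelihood over the supervised estimate under the least favorable labeling. Such an estimate clearly cannot do worse on the training set, since the supervised estimate is itself a candidate. The main theorem of \cite{loog} says more: for LDA with continuously distributed features, the gain is almost surely positive, even with a single unlabeled point.

The obstacle to proving this is that one parameter value has to beat the supervised estimate under all labelings simultaneously. The proofs known to us deal with it by exchanging the maximization over parameters with the minimization over labelings. In this work, we instead write down a family of parameter values whose gain does not depend on the labeling. Along this family there is nothing to minimize, and what remains of the proof is to complete a square and take one derivative.

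\subsection{Outline}

Section \ref{sect:rel} fixes the notation and reviews the earlier arguments. Section \ref{sect:theory} recalls MCPL estimation and shows how a label-independent contrast forces an improvement. Section \ref{sect:lda} constructs such a contrast for LDA and obtains Theorems 1 and 2 of \cite{loog}, which keep their numbers here. The complete proof of the main result, Theorem \ref{thm:1}, consists of Subsections \ref{sect:free} and \ref{sect:tilt} and the first paragraph of Subsection \ref{sect:ssi}. Section \ref{sect:disc} collects some further consequences and Section \ref{sect:conc} sums up.

\section{Background and Preliminaries}\label{sect:rel}

Let $X=\{(x_i,y_i)\}_{i=1}^N$ be a labeled sample, with $x_i\in\mathbb{R}^d$ and $y_i\in C=\{1,\ldots,K\}$, and let $U=\{u_i\}_{i=1}^M$ be an unlabeled sample, with $M\ge1$. Their feature means are
\[
\bar{x}=\frac1N\sum_{i=1}^N x_i \qquad\text{and}\qquad \bar{u}=\frac1M\sum_{i=1}^M u_i \, .
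\]
A labeling $V=(v_1,\ldots,v_M)\in C^M$ gives a fully labeled sample $X_V$, consisting of $X$ and the pairs $(u_i,v_i)$. The true labeling is $V^\ast$. For a model $p(x,k|\theta)$ with $\theta\in\Theta$, the log-likelihood of a labeled sample $S$ is
\[
L(\theta|S)=\sum_{(x,y)\in S}\log p(x,y|\theta) \, .
\]
We write $\tsup$ for the maximizer of $L(\theta|X)$ and $\topt$ for that of $L(\theta|X_{V^\ast})$.

\subsection{Supervised LDA}

In LDA, $p(x,k|\theta)=\pi_k\,g(x|\mu_k,\Sigma)$, with $g$ the normal density. The set $\Theta$ consists of all choices of positive priors $\pi_k$ summing to one, means $\mu_k\in\mathbb{R}^d$, and a positive definite matrix $\Sigma$. If class $k$ has $N_k$ labeled points, the supervised estimates are
\[
\hat\pi_k=\frac{N_k}{N}\, ,\qquad
\hat\mu_k=\frac1{N_k}\sum_{i:\,y_i=k}x_i\, ,\qquad
\hat\Sigma=\frac1N\sum_{i=1}^N(x_i-\hat\mu_{y_i})(x_i-\hat\mu_{y_i})^T .
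\]
The supervised problem is \emph{well-posed} if these define a point of $\Theta$, that is, if every class occurs in $X$ and $\hat\Sigma$ is positive definite. Admitting zero priors in $\Theta$ would then make no difference, as they give $L(\theta|X)=-\infty$. The formulas show directly that
\begin{equation}\label{eq:mean}
\sum_{k=1}^K\hat\pi_k\hat\mu_k=\bar{x} \, .
\end{equation}

\subsection{Saddle Point Arguments}\label{sect:saddle}

The original proof, from 2015, has five steps \cite[Section 4]{loog}. It passes to canonical parameters, in which the log-likelihood is concave. It applies Sion's minimax theorem \cite{sion} to view the MCPL estimate as part of a saddle point. It derives uniqueness of the estimate from strict concavity. It solves the weighted LDA problem for an arbitrary soft labeling, which shows that the estimate reproduces the mean of all $N+M$ feature vectors. Lastly, it compares this with Equation (\ref{eq:mean}) and concludes that there is an improvement unless $\bar{u}=\bar{x}$.

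Kouw and Loog subsequently carried the argument over to domain adaptation \cite{kouw17,kouw18}. The compact version in \cite{kouw18} still uses Sion's theorem, strict convexity, and the weighted estimates. For margin-based losses, Krijthe and Loog \cite{krijthe} show that improvement is possible if no soft labeling makes the gradient at the supervised solution vanish. They too use Sion's theorem to get from an improvement for each labeling to one improvement for all labelings. A survey of the wider theory is \cite{mey}.

The condition $\bar{u}\neq\bar{x}$ and the use of Equation (\ref{eq:mean}) are due to Loog, and we keep both. It is the first four steps that we replace.

\subsection{Mean Shifts and Exponential Tilting}

In 2010, Loog \cite{loog10} built a semi-supervised nearest mean classifier by moving all class means by a common vector, so as to match the mean of all the data. Such a shift alone generally changes the log-likelihood of a point by an amount that depends on its label. We combine it with a change of the priors that cancels this dependence.

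The combination is an exponential tilt: the density is multiplied by $e^{t^Tx}$ and renormalized. Tilting goes back at least to Esscher \cite{esscher}, and it is a standard fact that it preserves exponential families \cite{brown}. It is also well known that adding one function to all discriminant functions leaves the posteriors unchanged. In semi-supervised learning, tilts have been used to model the ratio between two class-conditional densities \cite{zhang}, whereas we apply the same tilt to every class. We claim novelty only for using these facts to bound the pessimistic objective, which we have not seen done before.

\section{Contrast without Labels}\label{sect:theory}

Nothing in this section is specific to LDA. We only take the densities to be positive at the data points, so that all logarithms are finite.

\subsection{MCPL Estimation}

A soft labeling $q$ consists of numbers $q_{ki}\ge0$ with $\sum_{k}q_{ki}=1$ for $i=1,\ldots,M$. The contrast of $\theta$ with the supervised estimate under $q$, and its pessimistic value, are
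\begin{equation}\label{eq:cl}
\begin{split}
CL(\theta|q)&=\sum_{i=1}^N\log\frac{p(x_i,y_i|\theta)}{p(x_i,y_i|\tsup)}
+\sum_{i=1}^M\sum_{k=1}^K q_{ki}\log\frac{p(u_i,k|\theta)}{p(u_i,k|\tsup)} \, ,\\
CPL(\theta)&=\min_q CL(\theta|q) \, .
\end{split}
\end{equation}

\begin{defn}[MCPL \cite{loog}]
An MCPL estimate $\tsemi$ is any maximizer of $CPL$ over $\Theta$.
\end{defn}

A hard labeling is a special case of a soft one. So, for every $V\in C^M$ and every $\theta\in\Theta$,
\begin{equation}\label{eq:chain}
L(\tsemi|X_V)-L(\tsup|X_V)\;\ge\;CPL(\tsemi)\;\ge\;CPL(\theta) \, .
\end{equation}
The choice $\theta=\tsup$ shows that the left-hand side is never negative, as observed in \cite{loog}. For a strict improvement, a single $\theta$ with $CPL(\theta)>0$ suffices.

\subsection{Label-Independent Improvements}\label{sect:free}

\begin{lem}\label{lem:free}
Suppose that for every $t$ in a neighborhood of $0\in\mathbb{R}^d$ there is a $\theta_t\in\Theta$ with
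\begin{equation}\label{eq:tilt}
p(x,k|\theta_t)=e^{t^Tx-\psi(t)}\,p(x,k|\tsup)\qquad\text{for all $x$ and $k$,}
\end{equation}
where $\psi$ is differentiable, $\psi(0)=0$, and $\nabla\psi(0)=\bar{x}$. If $\bar{u}\ne\bar{x}$, then $L(\tsemi|X_V)>L(\tsup|X_V)$ for every MCPL estimate and every labeling $V$.
\end{lem}

For the proof, substitute Equation (\ref{eq:tilt}) into Equation (\ref{eq:cl}). A point $x$ contributes $t^Tx-\psi(t)$ whatever its label, so $q$ drops out and
\begin{equation}\label{eq:gain}
CPL(\theta_t)=t^T(N\bar{x}+M\bar{u})-(N+M)\,\psi(t) \, .
\end{equation}
At $t=0$, this function has value $0$ and gradient $M(\bar{u}-\bar{x})\ne0$. It is therefore positive when $t$ is a small positive multiple of $\bar{u}-\bar{x}$, and Equation (\ref{eq:chain}) gives the claim. \qed

\section{The Case of LDA}\label{sect:lda}

From here on, the model is LDA and the supervised problem is assumed to be well-posed.

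\subsection{Tilting the Supervised Solution}\label{sect:tilt}

Completing the square in the normal density gives
\begin{equation}\label{eq:square}
e^{t^Tx}\,\hat\pi_k\,g(x|\hat\mu_k,\hat\Sigma)=w_k(t)\,g(x|\hat\mu_k+\hat\Sigma t,\hat\Sigma)\, ,
\qquad w_k(t)=\hat\pi_k\,e^{t^T\hat\mu_k+\frac12t^T\hat\Sigma t} \, .
\end{equation}
Put $\psi(t)=\log\sum_k w_k(t)$ and let $\theta_t$ have priors $w_k(t)e^{-\psi(t)}$, means $\hat\mu_k+\hat\Sigma t$, and covariance matrix $\hat\Sigma$. These priors are positive and sum to one, so $\theta_t\in\Theta$ for all $t\in\mathbb{R}^d$. Multiplying Equation (\ref{eq:square}) by $e^{-\psi(t)}$ gives Equation (\ref{eq:tilt}). Finally, $\psi(0)=0$ and $\nabla\psi(0)=\sum_k\hat\pi_k\hat\mu_k=\bar{x}$ by Equation (\ref{eq:mean}). Hence Lemma \ref{lem:free} applies.

\subsection{Semi-Supervised Improvements}\label{sect:ssi}

The only case left is $\bar{u}=\bar{x}$, or equivalently
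\begin{equation}\label{eq:event}
u_1=M\bar{x}-\sum_{i=2}^M u_i \, .
\end{equation}
Given all other feature vectors, this requires $u_1$ to take one prescribed value. For continuously distributed features, it thus has probability zero by Fubini's theorem. Here ``continuously distributed'' may mean either that the feature vectors are independent and their distributions have no atoms, or that they have a joint density. This completes the proof of the main result.

\begin{thm}\label{thm:1}
Let $M\ge1$ and let the supervised LDA problem be well-posed. Whenever $\bar{u}\neq\bar{x}$, every MCPL estimate satisfies
\[
L(\tsemi|X_{V^\ast})>L(\tsup|X_{V^\ast}) \, .
\]
In particular, for continuously distributed feature vectors this inequality holds almost surely.
\end{thm}

The companion result drops continuity and averages over the unlabeled data. Fix $X$, and draw the pairs $(u_i,v_i^\ast)$ independently from the classification problem that produced $X$. All we need from this common origin is that the support of the feature distribution contains the $x_i$. Writing an expectation presupposes that $\tsemi$ is chosen measurably, and any such choice will do.

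Since $\hat\Sigma$ is positive definite, the $x_i$ are not all equal, so the feature distribution is not a point mass. The event in Equation (\ref{eq:event}) therefore has probability less than one. The gain $L(\tsemi|X_{V^\ast})-L(\tsup|X_{V^\ast})$ is positive outside this event and never negative by Equation (\ref{eq:chain}), so its expectation is positive. Together with the definition of $\topt$, this gives the second result.

\begin{thm}\label{thm:expect}
Let $M\ge1$ and let the supervised LDA problem be well-posed. With expectations over the unlabeled sample,
\[
E\big[L(\tsemi|X_{V^\ast})-L(\tsup|X_{V^\ast})\big]>0 \, .
\]
Consequently,
\[
E[L(\topt|X_{V^\ast})]\ge E[L(\tsemi|X_{V^\ast})]>E[L(\tsup|X_{V^\ast})] \, ,
\]
unless the last two expectations are both $-\infty$.
\end{thm}

The final proviso is left implicit in \cite{loog}, and the strict inequality evidently requires it. It is met, for instance, if the features have finite second moments. No other integrability condition is needed: by Equation (\ref{eq:coercive}) below, all three log-likelihoods have an upper bound that depends only on $X$ and $M$, so their expectations exist in $[-\infty,\infty)$.

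\subsection{Attaining the Maximum}

The theorems concern a maximizer of $CPL$, and the argument above applies to any maximizer. For completeness, we check that one exists. This also requires no minimax theory.

Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $\Sigma$ and let $c>0$ be the smallest eigenvalue of $N\hat\Sigma$. For any labeling $V$,
\begin{equation}\label{eq:coercive}
\begin{split}
-2L(\theta|X_V)\;\ge\;&\sum_{k=1}^K 2N_k\log\frac1{\pi_k}
+\sum_{k=1}^K N_k(\mu_k-\hat\mu_k)^T\Sigma^{-1}(\mu_k-\hat\mu_k)\\
&+\sum_{j=1}^d\Big[(N+M)\log\lambda_j+\frac{c}{\lambda_j}\Big] \, .
\end{split}
\end{equation}
Indeed, on the left we may drop the constants $d\log 2\pi$, as well as the prior terms and the quadratic terms of the unlabeled points, all of which are nonnegative. The quadratic terms of the labeled points add up to the second sum plus $N\operatorname{tr}(\Sigma^{-1}\hat\Sigma)$, and the latter is at least $c\sum_j1/\lambda_j$.

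Every summand on the right is bounded below on $\Theta$. On the set where $CPL\ge0$, which contains $\tsup$, the left-hand side is at most $-2L(\tsup|X_V)$, so every summand is also bounded above. This keeps the $\pi_k$ away from $0$, keeps the $\lambda_j$ away from $0$ and $\infty$, and then bounds the $\mu_k$. The set thus lies in a compact subset of $\Theta$. As $CL$ is affine in $q$, $CPL$ is a minimum over the finitely many hard labelings. It is therefore continuous and attains its maximum.

\section{Discussion}\label{sect:disc}

\subsection{The Size of the Improvement}

Because $\theta_t$ is explicit, the proof also bounds the gain from below. Hoeffding's lemma \cite{hoeffding} states that $\log E[e^Z]\le E[Z]+\ell^2/8$ for a random variable $Z$ with values in an interval of length $\ell$. Let $Z$ equal $t^T\hat\mu_k$ with probability $\hat\pi_k$, and put
\[
D^2=\max_{k,l}\,(\hat\mu_k-\hat\mu_l)^T\hat\Sigma^{-1}(\hat\mu_k-\hat\mu_l) \, .
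\]
By the Cauchy--Schwarz inequality we can take $\ell^2=D^2\,t^T\hat\Sigma t$, so that $\psi(t)\le t^T\bar{x}+\frac18(4+D^2)\,t^T\hat\Sigma t$. Inserting this into Equation (\ref{eq:gain}), maximizing the resulting quadratic in $t$, and using Equation (\ref{eq:chain}), we find
\[
L(\tsemi|X_{V^\ast})-L(\tsup|X_{V^\ast})\;\ge\;
\frac{2M^2}{(N+M)(4+D^2)}\,(\bar{u}-\bar{x})^T\hat\Sigma^{-1}(\bar{u}-\bar{x}) \, .
\]
The right-hand side can be computed without solving the MCPL problem.

\subsection{Error Rates}

The factor in Equation (\ref{eq:tilt}) cancels in Bayes' rule, so $\theta_t$ has exactly the same posteriors as $\tsup$. A strict gain in likelihood under every labeling can thus be obtained without changing a single decision. The MCPL estimate itself need not be a tilt, and it often lowers the error rate in the experiments of \cite{loog}. The inequality in Theorem \ref{thm:1} cannot by itself account for this, because a classifier that makes the supervised decisions satisfies it too.

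\subsection{Other Classifiers}

For quadratic discriminant analysis, Subsection \ref{sect:tilt} holds with $\hat\Sigma$ replaced by the positive definite estimate $\hat\Sigma_k$ in class $k$. In the domain adaptation setting of \cite{kouw17,kouw18}, the contrast has no labeled term. Up to sign and scale, Equation (\ref{eq:gain}) then becomes $M(t^T\bar{u}-\psi(t))$, which has the same gradient at $0$, so the proof applies there as well.

Loog \cite[Section 6]{loog} suggests that similar results should hold for exponential families. Consider
\[
p(x,k|\theta)=\pi_k\,h(x)\,e^{\eta_k^Ts(x)-A(\eta_k)} \, ,
\]
with $h>0$ on the sample space, free priors, and each $\eta_k$ ranging freely over an open set of natural parameters. Assume that every class occurs in $X$ and that $\tsup$ exists. For small $t$, put $w_k(t)=\hat\pi_k\,e^{A(\hat\eta_k+t)-A(\hat\eta_k)}$, define $\psi$ and the priors of $\theta_t$ as before, and take $\eta_k=\hat\eta_k+t$. Equation (\ref{eq:tilt}) then holds with $t^Ts(x)$ in place of $t^Tx$. By the likelihood equations, $\nabla A(\hat\eta_k)$ is the average of $s$ over class $k$, so $\nabla\psi(0)$ is the average of $s$ over $X$. The proof of Lemma \ref{lem:free} now shows that every MCPL estimate improves strictly on $\tsup$ whenever the averages of $s$ over $X$ and over $U$ differ.

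\section{Conclusion}\label{sect:conc}

LDA can adjust its fit to the feature distribution while leaving its posteriors fixed, and the likelihood gained in this way does not depend on the missing labels. If the labeled and unlabeled means differ, a small adjustment of this kind has a positive gain, and the MCPL estimate gains at least as much by definition. This proves Loog's theorem without concavity, uniqueness, or a minimax theorem.

\end{document}
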